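# The Pareto Frontier of First-Order Regret in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which first-order regret guarantees can hold together in adversarial multi-armed bandits. Zhang (2026) gave a parameter-free algorithm whose regret against each of $K$ arms is $O(\sqrt{KL}+K)$, where $L$ is the expected cumulative loss of that arm. We give each of finitely or countably many arms its own concave guarantee $f_k(L)$ and prove that, up to universal constants, the inequalities
$$
f_k(L)\ \ge\ \sum_{i\ne k}\int_0^L\frac{\mathbb I\{f_i(s)\le s\}}{f_i(s)}\,ds\qquad\text{for all }k\text{ and }L
$$
are necessary. An explicit algorithm shows that they are also sufficient for guarantees whose slopes are below a universal constant, with no logarithmic loss.

For guarantees $\varepsilon L+B_k$ with $\varepsilon\to0$ and $B_k\gg1/\varepsilon$, we also find the sharp constant. The sum of $1/B_k$ must be at most $(1+o(1))\varepsilon$, but only over arms whose $B_k$ lie within a factor of about $1/\varepsilon$ of one another. With countably many arms, the best additive term linear in the index $k$ is therefore $(1+o(1))\,k\ln(1/\varepsilon)/\varepsilon$.

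## 1 Introduction

This paper concerns the limits of first-order regret in adversarial multi-armed bandits (MAB). A learner repeatedly picks one of $K$ arms, sees the loss of that arm alone, and is compared with each fixed arm. Over $T$ rounds the minimax regret is $\Theta(\sqrt{KT})$ (Auer et al., 2002; Audibert and Bubeck, 2009). A first-order bound replaces $T$ by the cumulative loss $L_{T,k}$ of the comparator $k$. Zhang (2026) showed that this replacement costs no logarithmic factor: one parameter-free algorithm has regret $O(\sqrt{KL_{T,k}}+K)$ against every arm $k$.

That rate is optimal if all arms are promised the same thing. However, it charges every comparator for the presence of all $K$ arms, and it says nothing when $K$ is infinite. With full information, one can put a prior $\pi$ on countably many experts and have regret $\varepsilon L_{T,k}+O(\ln(1/\pi_k)/\varepsilon)$ against expert $k$ (Vovk, 1998). For stochastic bandits, Lattimore (2015) characterized the unequal guarantees that are possible at a single known horizon. A first-order guarantee is a promise at all loss scales at once, and these promises interact. This leads to the question:

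> *Which families of bounds $\mathsf{Reg}_{T,k}\le f_k(L_{T,k})$ can a single bandit algorithm guarantee?*

We answer it up to universal constants with one integral inequality. Section 3 proves that the inequality is necessary. It is strictly stronger than imposing the fixed-horizon condition at every horizon. Section 4 proves that it is sufficient, with an extra additive term when the $f_k$ are steep. It follows that the replacement of $T$ by the loss is possible along the whole frontier. Section 5 treats guarantees $\varepsilon L+B_k$, where the answer is a local form of Kraft's inequality with leading constant one.

The algorithm rests on the fact that a set of arms can imitate a single arm with an implicit-exploration offset. Such sets can then be arranged in a tree that changes as the learner's loss grows. The sharp lower bound comes from showing that importance weighting is forced at every extreme point of the set of achievable guarantees.

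### 1.1 Related work

First-order bandit bounds with logarithmic factors are due to Allenberg et al. (2006), Neu (2015), Wei and Luo (2018), and Pogodin and Lattimore (2020), among others. Foster et al. (2016) and Lykouris et al. (2018) study the form $\varepsilon L+B$. Bubeck and Sellke (2020) remove the logarithm from the leading term non-constructively, given a bound on the loss, and Gerchinovitz and Lattimore (2016) prove the $\Omega(\sqrt{KL})$ lower bound. These results, like that of Zhang (2026), treat the arms symmetrically.

Unequal guarantees under full information are studied by Hutter and Poland (2005), Even-Dar et al. (2008), and Koolen (2013). Poland and Hutter (2005) give horizon-dependent bounds for countably many arms with bandit feedback. The closest work is Lattimore (2015), who shows that regrets $B_k$ are achievable in stochastic bandits at horizon $T$, up to constants, exactly when $B_k\ge\min\{T,\sum_{i\ne k}T/B_i\}$. His adversarial upper bound favors one arm and loses a logarithm.

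We borrow several ideas. The first part of our lower bound runs Lattimore's argument at many scales in one environment. The second withdraws an advantage once it has been sampled often enough, as in Marinov and Zimmert (2021). Lemma 4.1 is the diagonal case of the lower-barrier argument of Batson et al. (2012), which Allen-Zhu et al. (2015) connected to regret minimization. Implicit exploration is due to Kocák et al. (2014). Recursions for achievable sets, as in Lemma 5.3, appear in Abreu et al. (1990) and Koolen (2013).

## 2 Preliminaries

The set of arms is $\{1,\dots,K\}$ with $K\ge2$, or $\{1,2,\dots\}$. In round $t$ the environment chooses losses $\ell_{t,k}\in[0,1]$, as a function of the past actions and its own randomness. The learner, who does not know $T$, simultaneously draws $I_t$ and then observes $\ell_{t,I_t}$. As in Zhang (2026), we use pseudo-regret:
$$
L_T\triangleq\mathbb E\sum_{t\le T}\ell_{t,I_t},\qquad L_{T,k}\triangleq\mathbb E\sum_{t\le T}\ell_{t,k},\qquad \mathsf{Reg}_{T,k}\triangleq L_T-L_{T,k}.
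$$
A learner *guarantees* a bound if it holds for all environments, horizons and arms.

A *profile* is a family $f=(f_k)$ of nondecreasing concave functions $f_k:[0,\infty)\to[1,\infty)$ such that $\{k:f_k(0)\le b\}$ is finite for every $b$. Concavity gives $f_k(2s)\le2f_k(s)$. Define
$$
\Gamma^f_k(L)\triangleq\sum_{i\ne k}\int_0^L\frac{\mathbb I\{f_i(s)\le s\}}{f_i(s)}\,ds .
$$
We call $f$ *balanced* if $\Gamma^f_k(L)\le f_k(L)$ for all $k$ and all $L\ge0$.

**Notation.** We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $[x]_+$ for $\max\{x,0\}$. Inequalities between vectors are coordinatewise. We often use $\sum_{j\ge0}2^{-j/2}\le3.5$.

## 3 A Lower Bound at All Scales Simultaneously

This section shows that every achievable profile is balanced up to a constant. Section 3.1 motivates and states the result, and Section 3.2 proves it.

### 3.1 From One Horizon to an Integral

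To have regret $B_i$ against arm $i$ at horizon $T$, the learner must notice an advantage of $B_i/T$ per round. This takes about $T^2/B_i^2$ pulls. If arm $i$ is instead worse by that amount, the pulls cost $T/B_i$. So the promise to arm $i$ costs about $1/B_i$ per round, unless it is vacuous, and $\Gamma^f_k$ adds up these rates.

Two things stand in the way of this addition. First, making arm $i$ worse at one scale gives the learner negative regret against $i$, which it can spend later. We handle this by using a sparse set of scales for each arm. Second, if $B_i\ll\sqrt T$, the required pulls do not fit in the horizon. That case needs a different environment.

**Theorem 3.1.** *Let $f$ be a profile. If some learner guarantees $\mathsf{Reg}_{T,k}\le f_k(T)$, then $2^{11}f$ is balanced. In particular, this holds if some learner guarantees $\mathsf{Reg}_{T,k}\le f_k(L_{T,k})$ or $\mathsf{Reg}_{T,k}\le f_k(L_T)$.*

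For example, take two arms with $f_1(L)=\varepsilon L+1$ and $f_2(L)=\varepsilon L+B$. With $B=1/\varepsilon$, the fixed-horizon condition $f_1(T)f_2(T)\ge T$ holds at every $T$. Yet Theorem 3.1, with $k=2$ and $L=\varepsilon^{-2}$, forces $B=\Omega(\ln(1/\varepsilon)/\varepsilon)$ as $\varepsilon\to0$.

### 3.2 Proof of Theorem 3.1

All losses below are Bernoulli, with conditional means in $[1/4,3/4]$ determined by the round and the past actions. Means that are not specified equal $1/2$.

Suppose that two such environments differ only in certain pulls of one arm, where the means differ by at most $\delta$. Let $M$ count those pulls. Each contributes at most $16\delta^2/3$ to the relative entropy. By the chain rule and Pinsker's inequality, every $[0,1]$-valued function $X$ of the history satisfies
$$
|\mathbb EX-\mathbb E'X|\le2\delta\sqrt{\mathbb EM}. \tag{1}
$$

Fix $k$ and $L\ge1$, since $\Gamma_k$ vanishes for $L<1$. Let $2^R\le L<2^{R+1}$ and $T=2^{R+1}-1$. For $0\le r\le R$, *epoch* $r$ consists of the $d_r=2^r$ rounds $2^r,\dots,2^{r+1}-1$. Put $F_{i,r}=f_i(2^{r+1})$, which bounds the regret against $i$ at the end of epoch $r$. For $i\ne k$, call $(i,r)$

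- *regular* if $\sqrt{d_r}/128\le F_{i,r}\le d_r/32$,
- *favored* if $F_{i,r}<\sqrt{d_r}/128$.

**Selecting epochs.** Let $F_r>0$ be nondecreasing and let $E$ be a set of epochs. Select the last $r\in E$, discard the earlier $r'$ with $F_{r'}>F_r/2$, and repeat on what remains. The selected set $E'$ satisfies
$$
\sum_{r'\in E',\,r'<r}F_{r'}\le F_r\quad(r\in E'),\qquad\sum_{r\in E}\frac{d_r}{F_r}\le4\sum_{r\in E'}\frac{d_r}{F_r}. \tag{2}
$$
The first inequality holds because the selected values at least double. The second holds because $r$ and the epochs it discards contribute at most $\sum_{r'\le r}2d_{r'}/F_r\le4d_r/F_r$.

**Regular pairs.** For each $i\ne k$, select from its regular epochs using $F_{i,r}$. In each selected epoch, give arm $i$ mean $1/2+\Delta_{i,r}$, where $\Delta_{i,r}=F_{i,r}/d_r$.

Fix a selected pair and drop its indices. Let $M$ count the pulls of $i$ in that epoch. In the alternative environment, change this one mean to $1/2-8\Delta$. By (2), the regret against $i$ before the epoch is at least $-F$. The guarantee for arm $i$ gives
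$$
8\Delta\,\mathbb E'[d-M]-F\le F,
$$
so $\mathbb E'M\ge3d/4$. Hence either $\mathbb EM\ge d/4$, or (1) with $X=M/d$ gives $1/2\le18\Delta\sqrt{\mathbb EM}$. In both cases
$$
\Delta\,\mathbb EM\ge\min\Big\{\frac F4,\frac{d}{1296F}\Big\}\ge\frac{d}{2^{16}F},
$$
where the last step uses $F^2\ge d/2^{14}$. In the original environment, $\mathsf{Reg}_{T,k}$ is the sum of $\Delta\,\mathbb EM$ over all selected pairs. By (2),
$$
\sum_{(i,r)\text{ regular}}\frac{d_r}{F_{i,r}}\le2^{18}f_k(T). \tag{3}
$$

**At most one arm is favored in an epoch.** Suppose that two arms are favored in an epoch of length $d$, and let all means be $1/2$. One of the two has $\mathbb EM\le d/2$ pulls in that epoch. Lower its mean there by $\delta=1/(8\sqrt d)$. Its guarantee gives $\mathbb E'[d-M]\le d/16$, so the expectation of $M/d$ changes by at least $7/16$. But (1) bounds the change by $1/4$.

**Favored pairs.** Let $G_r=\min_{i\ne k}F_{i,r}$. Using $G_r$, select from the epochs that have a favored arm. For each selected $r$, put
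$$
Q_r=\lceil(72G_r)^2\rceil\le2^{13}G_r^2\le d_r/2,\qquad \Delta_r=G_r/Q_r .
$$
In a new environment, give arm $k$ mean $1/2-\Delta_r$ in each selected epoch $r$, until it has been pulled $Q_r$ times in that epoch. Let $H_r$ be the event that this quota is reached. Because of the quota, the learner gains at most $G_r$ in expectation over the other arms during epoch $r$.

In the alternative for epoch $r$, replace $1/2-\Delta_r$ by $1/2+8\Delta_r$ in that epoch only. The guarantee for an arm attaining $G_r$, together with (2), gives
$$
8G_r\,\mathbb P'(H_r)-G_r\le G_r .
$$
So $\mathbb P'(H_r)\le1/4$, and (1) gives $\mathbb P(H_r)\le1/4+18\Delta_r\sqrt{Q_r}\le1/2$.

In the unmodified environment, arm $k$ always has the smallest mean. When $H_r$ fails, the learner misses its advantage in at least $d_r/2$ rounds. Epoch $r$ thus contributes at least $d_r\Delta_r/4\ge d_r/(2^{15}G_r)$ to $\mathsf{Reg}_{T,k}$. By (2) and the uniqueness of the favored arm,
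$$
\sum_{(i,r)\text{ favored}}\frac{d_r}{F_{i,r}}\le2^{17}f_k(T). \tag{4}
$$

**Combining the bounds.** Let $C=2^{11}$. For $s\in[2^r,2^{r+1}]$ we have $f_i(s)\ge F_{i,r}/2$. If $Cf_i(s)\le s$ for such an $s$, then $F_{i,r}\le4d_r/C\le d_r/32$, so $(i,r)$ is regular or favored. By (3), (4) and $T\le2L$,
$$
\Gamma_k^{Cf}(L)\le\frac2C\cdot2^{19}f_k(T)\le\frac{2^{21}}Cf_k(L)\le Cf_k(L).\qquad\blacksquare
$$

Only the favored pairs use an adaptive environment. If $f_i(s)\ge\sqrt s$ for all $i$ and $s$, the theorem therefore holds for oblivious environments too.

## 4 Attaining the Frontier via Trees of Pools

We now match Theorem 3.1. Section 4.1 gives two rules for dividing sampling weight, Section 4.2 composes them into an algorithm, and Section 4.3 builds the trees for a given profile.

### 4.1 From Truncated Sampling to Pools

Restarting whenever the loss doubles does not suffice. If $f_k$ is flat across many scales, arm $k$ would pay for each restart. We need to restart some groups of arms while leaving others alone, so we make a group look like one arm.

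A group with sampling weight $y$ is charged $1/y$ when it incurs a unit loss. The member $i$ responsible, with weight $y_i$, is charged $1/y_i$. We track a *slack* $b_i$, which says how much further the group's charges may get ahead of those of member $i$. The update is
$$
b^{(i)}\triangleq b-\frac1y\mathbf 1+\frac1{y_i}e_i .
$$
The following two rules keep the slacks positive. Both are proved in Appendix A.

**Lemma 4.1 (pool rule).** *Let $b$ be a positive vector with $\sum_i1/b_i\le\kappa<y$. Put*
$$
u_i=\frac1{b_i-1/y},\qquad D=\sum_i\Big(u_i-\frac1{b_i}\Big),\qquad y_i=\Big[\frac{u_i^2}D-u_i\Big]_+ .
$$
*Then $\sum_iy_i\ge y-\kappa$. If $y_i>0$, then $b^{(i)}$ is positive and $\sum_j1/b_j^{(i)}\le\kappa$.*

With $x_i\propto u_i^2$, these weights have the form $[x_i/Z-\rho\sqrt{x_i}]_+$ of Zhang's sampling rule. What matters here is that the weight lost is at most $\kappa$, whatever $y$ is. Seen from outside, the group is one arm with implicit-exploration offset $\kappa$.

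**Lemma 4.2 (pair rule).** *Let $b_1,b_2>0$ with $b_1b_2>1$, and let $y\ge1$. There are explicit $y_1,y_2\ge0$ with $y_1+y_2=y$ such that, if $y_i>0$, then $b^{(i)}$ is positive and $b^{(i)}_1b^{(i)}_2\ge b_1b_2-1$.*

### 4.2 The Algorithm

After each round, the learner flips a coin with heads probability $\ell_{t,I_t}$. A *step* is a run of rounds ending with heads. A *schedule* gives a finite rooted tree $\mathcal T_n$ for each step $n$, subject to the following rules.

- Leaves are labeled by arms, and labels may repeat.
- Each internal node and each edge exists for an interval of steps. Each edge has a fixed positive *price*.
- An edge stays with its parent for as long as the parent exists. Its lower end may be reattached to another node.
- Each internal node is a *pool* or a *pair*. A pool may gain edges. Its *offset* is the sum of the reciprocal prices of the edges to its children.
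- Only the root may be a pair. A pair has two edges, and the product of their prices exceeds the number of steps for which it exists.

Let $\kappa_n$ be the total offset of the pools in $\mathcal T_n$.

> **Algorithm 1: Sampling through a Tree**
>
> **Input:** a schedule. For each step $n=1,2,\dots$:
>
> 1. Set the slack of each new edge to its price.
> 2. Give the root weight $1+\kappa_n$, and compute weights $y_v$ downward. A pair uses Lemma 4.2. A pool uses Lemma 4.1 if its weight exceeds its offset, and otherwise gives its children weight zero.
> 3. Let $Y_{v,k}$ be the total weight of the leaves labeled $k$ in the subtree of $v$. Let $Y_k$ be this quantity at the root, and set $q_k=Y_k/\sum_iY_i$.
> 4. Play $I_t\sim q$ in successive rounds until the coin shows heads. Let $I$ be the last arm played.
> 5. Set $\widehat\ell_{n,v}=Y_{v,I}/(y_vY_I)$, or zero if $y_v=0$. Add $\widehat\ell_{n,w}-\widehat\ell_{n,v}$ to the slack of each edge from a parent $v$ to a child $w$.

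Each update takes time linear in the size of the tree.

A *route to arm $k$* over steps $1,\dots,N$ either skips step $n$ or picks a path in $\mathcal T_n$ from the root to a leaf labeled $k$. If it uses an edge in some step, it must use that edge in all earlier steps in which the edge exists. Its *cost* is the number of skipped steps plus the total price of the distinct edges used.

**Lemma 4.3.** *Let $N$ be the number of steps completed in $T$ rounds, and let $\widehat L_k$ be the sum of $\mathbb I\{I=k\}/Y_I$ over these steps. Then $\mathbb EN=L_T$ and $\mathbb E\widehat L_k\le L_{T,k}$. On every realization, every route to $k$ satisfies*
$$
N-\sum_{n\le N}\kappa_n\ \le\ \sum_{n\le N}\frac1{1+\kappa_n}\ \le\ \widehat L_k+\mathrm{cost}.
$$

*Proof.* For a leaf $w$ of positive weight, consider the update that sets $\widehat\ell_{n,v}=1/y_v$ on the path to $w$ and zero elsewhere. By Lemmas 4.1 and 4.2, it keeps all slacks positive, keeps each pool's sum of reciprocal slacks at most its offset, and lowers a pair's product of slacks by at most one.

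These conditions define convex sets. Line 5 is the average of the path updates over the leaves labeled $I$, with weights $y_w/Y_I$, so it preserves them too. Adding an edge raises a pool's reciprocal sum and its offset equally. Hence the algorithm is well defined and all slacks stay positive.

Each pool loses at most its offset in weight, so $\sum_iY_i\ge1$ and $q_k\le Y_k$. The expected increase of $\widehat L_k$ in round $t$ is therefore at most $\ell_{t,k}$. The identity $\mathbb EN=L_T$ follows from the definition of the coins.

At the root, $\widehat\ell_{n,v}=1/(1+\kappa_n)\le1$. At a leaf labeled $k$, it is at most $\mathbb I\{I=k\}/Y_I$. The difference between the root's value and the leaf's value is the total decrease of the slacks along the path. Each edge is used over an initial part of its lifetime, during which its slack decreases by at most its price. Summing over steps proves the claim. $\blacksquare$

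**Theorem 4.4.** *For every balanced profile $f$, there is a schedule with which Algorithm 1 guarantees $\mathsf{Reg}_{T,k}\le340f_k(L_T)$. Consequently it guarantees*
$$
\mathsf{Reg}_{T,k}\le\max\{680f_k(L_{T,k}),\,z_k\},\qquad z_k\triangleq\sup\{z:z\le680f_k(z)\}.
$$
*If $f_k$ has slope at most $1/680$, the term $z_k$ can be omitted.*

The profile $f_k(L)=2\sqrt{KL}+1$ is balanced and has $z_k=O(K)$, which recovers the adversarial bound of Zhang (2026). Combining the theorem with Theorem 3.1 extends that result to every achievable profile.

**Corollary 4.5.** *Let $C=2^{21}$. If some learner guarantees $\mathsf{Reg}_{T,k}\le f_k(T)$, then some learner guarantees $\mathsf{Reg}_{T,k}\le Cf_k(L_T)$. If all slopes are at most $1/C$, it also guarantees $\mathsf{Reg}_{T,k}\le Cf_k(L_{T,k})$.*

With infinitely many arms, the logarithm removed by Zhang (2026) can return. The next corollary is proved in Appendix A.

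**Corollary 4.6.** *With countably many arms, some learner guarantees*
$$
\mathsf{Reg}_{T,k}=O\Big(k\sqrt{L_{T,k}\ln(2+L_{T,k})}+k^2\ln(2k)\Big).
$$
*Conversely, if a learner guarantees $k\,h(L_{T,k})+bk^p$, with $b,p\ge1$ and $h\ge0$ nondecreasing and concave, then $h(L)=\Omega(\sqrt{L\ln L})$ as $L\to\infty$.*

### 4.3 Proof of Theorem 4.4

Epoch $r\ge0$ now consists of the steps $2^r\le n<2^{r+1}$, and the tree is fixed within an epoch. For $j\ge0$, let
$$
A_j(r)=\{i:f_i(2^r)\le2^j\}.
$$
These finite sets grow with $j$ and shrink with $r$. Let $\alpha_r$ and $\beta_r$ be the least $j$ for which $A_j(r)$ has at least one arm and at least two arms, respectively. Both are nondecreasing in $r$. Fix a *leader* in $A_{\alpha_r}(r)$, and call the epoch *busy* if $\beta_r<r$.

Put $\gamma_{k,r}=\Gamma_k^f(2^r)-\Gamma_k^f(2^{r-1})$. In a busy epoch, every $i\in A_{r-1}(r)$ has $f_i(s)\le s$ on $[2^{r-1},2^r]$, so
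$$
\gamma_{k,r}\ge2^{r-1}\sum_{i\in A_{r-1}(r)\setminus\{k\}}\frac1{f_i(2^r)}. \tag{5}
$$
In particular,
$$
2^{r-\beta_r}\le2\gamma_{k,r}\ \text{ for all }k,\qquad 2^{r-\alpha_r}\le2\gamma_{k,r}\ \text{ if }k\text{ is not the leader}. \tag{6}
$$
Since $f$ is balanced, the leader has $\gamma_{k,r}\le2^{\alpha_r}$. Hence every busy epoch satisfies
$$
r\le\alpha_r+\beta_r+1. \tag{7}
$$

**The schedule.** In an epoch that is not busy, the tree is one leaf labeled by the leader. In a busy epoch it has three layers.

*Bottom layer.* There is a subtree, called *level* $j$, for each $j$ with $\beta_r\le j<r$. The epochs in which level $j$ exists, if any, form an interval starting at $j+1$. Order $A_j(j+1)$ so that every later $A_j(r)$ is an initial segment.

Let $v_{j,0}$ be a leaf for the first arm. For $p\ge1$, let $v_{j,p}$ be a pool whose children are $v_{j,p-1}$, at price $2^{j-p}$, and leaves for the arms in positions $2^{p-1}+1,\dots,2^p$ that exist, at price $2^j$ each. In epoch $r$, level $j$ is the subtree of $v_{j,p}$ with $p=\lceil\log_2|A_j(r)|\rceil$. Its total offset is at most $3\cdot2^{p-j}\le6|A_j(r)|2^{-j}$.

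*Middle layer.* For each value $\beta$, one pool exists during the busy epochs with $\beta_r=\beta$. It has an edge of price $2^{(j+\beta)/2}$ to the current root of each level $j$. No level disappears during its lifetime, and its offset is at most $3.5\cdot2^{-\beta}$.

*Top layer.* A *phase* is a maximal run of busy epochs with the same $(\alpha_r,\beta_r)=(\alpha,\beta)$. By (7) it has a last epoch $r^*$, after which $\alpha_r$ or $\beta_r$ increases. Set
$$
(U,V)=\begin{cases}(2^\alpha,\,2^{r^*-\alpha})&\text{if }\alpha_r\text{ increases},\\(2^{r^*-\beta},\,2^\beta)&\text{otherwise.}\end{cases}
$$
By (7), $U\le2^{\alpha+1}$ and $V\le2^{\beta+1}$. In each epoch $r$ of the phase, the root is a new pair. Its children are a leaf for the leader and the middle pool, at prices $2^{1+(r-r^*)/2}U$ and $2^{1+(r-r^*)/2}V$. Their product $2^{r+2}$ exceeds the length of the epoch. Over the phase, these prices sum to at most $7U$ and $7V$.

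**The offsets.** Fix $k$ and $N\ge1$. Let $2^R\le N<2^{R+1}$, $\lambda_r=\lceil\log_2f_k(2^r)\rceil$ and $J=\lambda_R$. Every existing level has $|A_j(r)|\ge2$, and hence $|A_j(r)|\le2|A_j(r)\setminus\{k\}|$. In a busy epoch, (5) gives
$$
\kappa_n\le8\sum_{\beta_r\le j<r}\frac{|A_j(r)|}{2^j}\le32\sum_{i\in A_{r-1}(r)\setminus\{k\}}\frac1{f_i(2^r)}\le\frac{64\gamma_{k,r}}{2^r}.
$$
Therefore $\sum_{n\le N}\kappa_n\le64\,\Gamma^f_k(2^R)\le64\cdot2^J$.

**The first part of the route.** Let $m$ be the last epoch $r\le R$ with $\lambda_r\ge\beta_r$. If there is none, set $m=-1$ and omit this part. Put $j=\lambda_m\le J$. For all $r\le m$ we have $k\in A_j(r)$ and $\beta_r\le j$.

Skip the epochs $r\le\min\{j,m\}$. In epochs $j<r\le m$, go through the middle pool to the leaf of $k$ in level $j$. Each edge on these paths is used from its creation. The skipped steps cost at most $2\cdot2^j$, the bottom edges at most $2\cdot2^j$, and the middle edges at most $\sum_{\beta\le j}2^{(j+\beta)/2}\le3.5\cdot2^j$.

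For the top edges, we sum $V$ over the phases that meet these epochs.

- Consider the phases with $r^*\le m$ after which $\alpha_r$ increases. Take distinct $i,i'\in A_j(m)$. At least one of them is not the leader in epoch $r^*$, so (6) gives $V\le2(\gamma_{i,r^*}+\gamma_{i',r^*})$. As $f$ is balanced, the total is at most $4\cdot2^j$.
- The other phases with $r^*\le m$ have $V=2^\beta$ with distinct values $\beta\le j$. Their total is at most $2\cdot2^j$.
- At most one phase has $r^*>m$, and it has $V\le2\cdot2^j$.

The top edges thus cost at most $56\cdot2^j$.

**The second part of the route.** In epochs $m<r\le R$ we have $\lambda_r<\beta_r$. So $k$ is the leader and $\alpha_r=\lambda_r\le J$. Go directly to the leader's leaf, and sum $U$ over the phases that meet these epochs.

- The phases with $r^*\le R$ after which $\alpha_r$ increases have $U=2^\alpha$ with distinct $\alpha\le J$.
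- The other phases with $r^*\le R$ have $U\le2\gamma_{k,r^*}$, by (6).
- At most one phase has $r^*>R$, and it has $U\le2^{\alpha+1}$.

Each of the three totals is at most $2\cdot2^J$, so this part costs at most $42\cdot2^J$.

**The regret bound.** The offsets and the cost add up to at most $170\cdot2^J\le340f_k(N)$. Lemma 4.3 gives $N\le\widehat L_k+340f_k(N)$, which is also true for $N=0$. Taking expectations and applying Jensen's inequality proves $\mathsf{Reg}_{T,k}\le340f_k(L_T)$.

Now let $z=\mathsf{Reg}_{T,k}\ge0$, so that $z\le340f_k(L_{T,k}+z)$. If $z\le L_{T,k}$, then $z\le680f_k(L_{T,k})$. Otherwise $z\le680f_k(z)$, so $z\le z_k$. Under the slope condition, $z\le340f_k(L_{T,k})+z/2$ in either case. $\blacksquare$

## 5 A Local Kraft Inequality with the Sharp Constant

Call $B=(B_k)$ *$\varepsilon$-achievable* if some learner guarantees $L_T\le(1+\varepsilon)L_{T,k}+B_k$. For finitely many arms, apply Lemma 4.3 to a single pool with prices $B_k/(1+\varepsilon)$. This shows that the Kraft-type inequality
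$$
\sum_k\frac1{B_k}\le\frac{\varepsilon}{1+\varepsilon} \tag{8}
$$
is sufficient. We show that its constant is asymptotically right, and that the sum only needs to run over a window of scales. Define
$$
W_\rho(B)\triangleq\sup_{x>0}\ \sum_{k:\,x\le B_k\le\rho x}\frac1{B_k}.
$$

**Theorem 5.1.** *Let $0<\varepsilon\le\theta\le1/20$, and suppose that $B_k\ge1/(\theta^2\varepsilon)$ for all $k$.*

*(a) If $B$ is $\varepsilon$-achievable, then $W_{\theta^2/\varepsilon}(B)\le(1+5\theta)\varepsilon$.*

*(b) If $W_{4/(\theta^3\varepsilon)}(B)\le(1-15\theta)\varepsilon$, then $B$ is $\varepsilon$-achievable.*

For $B_k=Ak$ on countably many arms, $W_\rho(B)=(\ln\rho+O(1))/A$. Apply (a) to $\max\{A,1/(\theta^2\varepsilon)\}$, use (b) for the converse, and let $\varepsilon\to0$ and then $\theta\to0$. The least achievable $A$ is
$$
A=(1+o(1))\frac{\ln(1/\varepsilon)}\varepsilon .
$$
Here $\sum_k1/B_k=\infty$, so this guarantee does not come from any prior through (8).

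In the same way, the least common additive term for $K$ arms is $(1+o(1))K/\varepsilon$ as $K\to\infty$ and $\varepsilon\to0$. A guarantee $a\sqrt{KL_{T,k}}+O(K)$ implies the additive term $a^2K/(4\varepsilon)+O(K)$ for every $\varepsilon$. So the leading constant in Zhang's bound cannot be brought below $2$. Given a bound $L\ge L_{T,k}$, (8) with $\varepsilon=\sqrt{K/L}$ yields regret $2\sqrt{KL}+K$.

Part (b) uses another schedule and is proved in Appendix B. Part (a) follows from the next lemma.

**Lemma 5.2.** *If $B$ is $\varepsilon$-achievable, $s>0$, and $\zeta\triangleq\varepsilon+1/s<1$, then*
$$
\sum_k\Big[\frac1{B_k+s+1}-\frac\zeta{4s}\Big]_+\le\zeta .
$$

*Proof of Theorem 5.1(a).* It suffices to consider windows with $x\ge1/(\theta^2\varepsilon)$. Take $s=\theta x$, so that $\zeta\le(1+\theta)\varepsilon$. If $x\le B_k\le\theta^2x/\varepsilon$, then $s+1\le2\theta B_k$ and $\zeta/(4s)\le\theta/B_k$. The $k$-th term in Lemma 5.2 is then at least $(1-3\theta)/B_k$. Finally, $(1+\theta)/(1-3\theta)\le1+5\theta$. $\blacksquare$

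### 5.1 Proof of Lemma 5.2

We may assume that there are finitely many arms, since a learner can be restricted to a finite subset by treating all other arms as copies of one arm in it. Put $c=1+\varepsilon$. Let $\mathcal B$ be the set of vectors that are $\varepsilon$-achievable against losses in $\{0,1\}$. The key fact is that rounds of zero loss cost the environment nothing.

**Lemma 5.3.** *The set $\mathcal B\subseteq\mathbb R_+^K$ is closed and convex. For each extreme point $B$, there is a distribution $q$ such that*
$$
B-\mathbf 1+\frac c{q_i}e_i\in\mathcal B\qquad\text{whenever }q_i>0 .
$$

*Proof.* The all-zero environment gives $\mathcal B\subseteq\mathbb R_+^K$, and randomizing between learners gives convexity. A learner is described by its conditional action distributions at countably many histories. These descriptions form a compact space, on which $L_T-cL_{T,k}$ is continuous for each fixed environment and horizon. So $\mathcal B$ is closed. It is also closed upward.

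Take a learner achieving an extreme point $B$, and let $q$ be its first distribution. Let $B^{j,o}_k\ge0$ be the supremum of $L_T-cL_{T,k}$, over environments and horizons, for its continuation after playing $j$ and seeing loss $o$.

The environment can start with any $\ell\in\{0,1\}^K$ and choose its continuation according to the arm played, padding with zeros to a common horizon. Doing this separately for each $k$ gives
$$
\sum_{j:\,q_j>0}q_j\big(\ell_j\mathbf 1+B^{j,\ell_j}\big)-c\,\ell\le B. \tag{9}
$$
In particular, $B^{j,o}$ is finite and lies in $\mathcal B$ when $q_j>0$.

With $\ell=0$, we get $\sum_jq_jB^{j,0}=B-z$ for some $z\ge0$. Both $B-z$ and $B+z$ lie in $\mathcal B$, so extremality gives $z=0$. Extremality then gives $B^{j,0}=B$ whenever $q_j>0$. With $\ell=e_i$, (9) now reduces to $B^{i,1}\le B-\mathbf 1+(c/q_i)e_i$. $\blacksquare$

*Proof of Lemma 5.2.* Put $\tau=\zeta/(4s)$. Let $\Phi(B)$ be the sum in the lemma and let $\Phi^*=\sup_{\mathcal B}\Phi$, which we may assume positive.

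A closed convex set containing no line is the convex hull of its extreme points and extreme directions (Rockafellar, 1970, Theorem 18.5). The directions of $\mathcal B$ are nonnegative, and $\Phi$ is convex and nonincreasing. So for every $0<\eta<\min\{\Phi^*,\tau^2\}$, some extreme point $B$ has $\Phi(B)\ge\Phi^*-\eta$. For this point, define
$$
u_k=\frac1{B_k+s},\qquad v_k=\frac1{B_k+s+1},\qquad S=\{k:v_k>\tau\},\qquad D=\sum_{k\in S}u_kv_k-\eta .
$$
The set $S$ is nonempty, so $D\ge\tau^2-\eta>0$.

Take $q$ from Lemma 5.3. For $q_i>0$, the vector $B'=B-\mathbf 1+(c/q_i)e_i$ lies in $\mathcal B$. Since $u_k-v_k=u_kv_k$,
$$
\eta\ge\Phi(B')-\Phi(B)\ge\sum_{k\in S}u_kv_k-\mathbb I\{i\in S\}\frac{u_i^2}{u_i+q_i/c}.
$$
Hence $i\in S$ and $q_i/c\le u_i^2/D-u_i$. Summing gives $1/c\le\sum_{i\in S}[u_i^2/D-u_i]_+$. Using $u_i\le(1+1/s)v_i$, we obtain
$$
\sum_{i\in S}\min\Big\{u_i,\frac{u_i^2}D\Big\}\le\sum_{i\in S}\frac{u_i^2}D-\frac1c\le\Big(1+\frac1s\Big)\Big(1+\frac\eta D\Big)-\frac1c\le\zeta. \tag{10}
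$$
The last inequality holds for all small $\eta$, because $1-1/c<\varepsilon$.

We have $u_i\ge su_i^2$ and $\sum_{i\in S}u_i^2\ge D$, so the left side of (10) is at least $\min\{sD,1\}$. As $\zeta<1$, this forces $D\le\zeta/s=4\tau$. Then $u_i^2/D\ge u_i^2/(4\tau)\ge u_i-\tau$, and the left side of (10) is at least $\sum_{i\in S}(u_i-\tau)\ge\Phi(B)$. Thus $\Phi^*\le\zeta+\eta$, and we let $\eta\to0$. $\blacksquare$

## 6 Conclusion

One integral inequality describes, up to constants, the regret guarantees that a bandit learner can give to its arms at all scales at once. The frontier is the same whether the guarantees are measured by the horizon or by the learner's loss, and also by the comparator's loss when the slopes are small. For a common competitive ratio close to one, it becomes a local Kraft inequality with a sharp constant.

Three questions remain. The bound for favored arms and the sharp constant use adaptive environments, and we do not know their oblivious counterparts. Guarantees with large competitive ratios are characterized only through the learner's loss. Finally, we have not determined which points of the frontier are compatible with the logarithmic stochastic regret of Zhang (2026).

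## AI Disclosure

This paper, including its proofs, was written by an AI model. It has not been refereed.

## A Omitted Details in Section 4

*Proof of Lemma 4.1.* Let $\delta=1/y$ and $\Phi=\sum_i1/b_i$. Since $b_i\ge1/\kappa>\delta$, the numbers $u_i$ and $D$ are positive, and so is $b^{(i)}$. If $y_i>0$, then
$$
\frac1{b_i^{(i)}}=u_i-\frac{u_i^2}{u_i+y_i}=u_i-D .
$$
The other coordinates have reciprocals $u_j$, so $\sum_j1/b^{(i)}_j=\sum_ju_j-D=\Phi\le\kappa$.

The identity $u_i=1/b_i+\delta u_i/b_i$ gives
$$
D=\delta\sum_i\frac{u_i}{b_i},\qquad\sum_iu_i^2=\frac D\delta+\delta\sum_i\frac{u_i^2}{b_i}.
$$
By Cauchy–Schwarz and $\delta\Phi\le1$, we have $D^2\le\delta^2\Phi\sum_iu_i^2/b_i\le\delta\sum_iu_i^2/b_i$. Therefore $\sum_iu_i^2/D\ge y+D$, and
$$
\sum_iy_i\ge\sum_i\frac{u_i^2}D-\sum_iu_i\ge(y+D)-(D+\Phi)\ge y-\kappa.\qquad\blacksquare
$$

*Proof of Lemma 4.2.* Let $\delta=1/y\le1$. If $b_1\le\delta$, then $b_2>\delta$, and we take $(y_1,y_2)=(y,0)$. The new vector is $(b_1,b_2-\delta)$, and the product falls by $b_1\delta\le1$. The case $b_2\le\delta$ is symmetric.

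Otherwise put $x_i=b_i-\delta>0$ and $(y_1,y_2)=y\,(x_2,x_1)/(x_1+x_2)$. For either $i$, the new product is $x_1x_2+\delta(x_1+x_2)=b_1b_2-\delta^2$. $\blacksquare$

*Proof of Corollary 4.6.* For the upper bound, take $f_k=kg$, where $g(s)=2\sqrt{(s+3)\ln(s+3)}$. The function $g$ is concave, being a multiple of a geometric mean of concave functions. Only arms $i\le s$ can have $f_i(s)\le s$. So the integrand of $\Gamma_k^f$, summed over arms, is at most $(1+\ln(s+3))/g(s)\le g'(s)$. Hence $f$ is balanced, and Theorem 4.4 applies with $z_k=O(k^2\ln(2k))$.

For the converse, let $f_k=kh+bk^p$ and $C=2^{11}$. Take $L$ large with $h(L)\le L^{2/3}$, since otherwise there is nothing to prove. For $i\le L^{1/(4p)}$ we have $f_i(L)\le i\,(h(L)+bL^{1/4})\le L/(2C)$. Theorem 3.1, with the integral restricted to $[L/2,L]$, gives
$$
C\,(h(L)+b)\ge\frac L{2C\,(h(L)+bL^{1/4})}\sum_{2\le i\le L^{1/(4p)}}\frac1i .
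$$
It follows that $h(L)=\Omega(\sqrt{L\ln L})$. $\blacksquare$

## B Omitted Details in Section 5

*Proof of Theorem 5.1(b).* For $j\ge0$, let $x_j=2^j/(\theta^2\varepsilon)$ and $G_j=\{k:x_j\le B_k<2x_j\}$. The hypothesis gives $|G_j|\le2\varepsilon x_j$. Put $n_0=0$ and $n_r=x_r/(\theta^2\varepsilon)$ for $r\ge1$. *Stage* $r$ consists of the steps $n_r<n\le n_{r+1}$.

**The schedule.** For each nonempty $G_j$, a pool $v_j$ exists from the first step $n\ge\theta x_j$ until the end of stage $j$. It has a leaf for each $k\in G_j$, at price $(1-6\theta)B_k$.

Each stage $r$ has a new root pool. Its children are the existing pools $v_j$, at prices $\theta\sqrt{x_rx_j}$, and a leaf for each arm of $G_0\cup\dots\cup G_{r-1}$, at price $x_r/\theta$. While there are no such children, the tree is an arbitrary single leaf.

**The offsets.** In stage $r$, the root has at most $2\varepsilon x_r$ leaf children, which contribute at most $2\theta\varepsilon$ to its offset. Its other edges contribute at most $3.5/(\theta x_r)\le3.5\theta\varepsilon$.

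The arms in the existing pools $v_j$ satisfy $x_r\le B_k\le2n_{r+1}/\theta=4x_r/(\theta^3\varepsilon)$. These pools therefore have total offset at most $(1-15\theta)\varepsilon/(1-6\theta)\le(1-9\theta)\varepsilon$. Hence $\kappa_n\le(1-3.5\theta)\varepsilon$.

**The route.** For $k\in G_j$, skip the steps $n<\theta x_j$, go through $v_j$ until stage $j$ ends, and afterward go directly to the leaf of $k$. Every edge is used from its creation. Over $N$ steps, the cost is at most
$$
\theta x_j+(1-6\theta)B_k+\sum_{r\le j}\theta\sqrt{x_rx_j}+\sum_{r\ge1:\,n_r<N}\theta\varepsilon n_r\ \le\ (1-\theta)B_k+2\theta\varepsilon N .
$$
Lemma 4.3 gives $N\le\widehat L_k+(1-\theta)(B_k+\varepsilon N)$. Since $1-\theta\le1/(1+\varepsilon)$, this rearranges to $N\le(1+\varepsilon)\widehat L_k+B_k$. Taking expectations completes the proof. $\blacksquare$
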